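# From Dirichlet to Cover: A Short Proof of the Bayes-UCBVI Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the main theorem of Tiapkin et al. (2022a). The theorem concerns a stage-dependent Markov decision process with $S$ states, $A$ actions and horizon $H$. It says that, with probability at least $1-\delta$, the regret of Bayes-UCBVI over $T$ episodes is $\mathcal O(\sqrt{H^3SAT}\,L+H^3S^2AL^2)$, where $L=\mathcal O(\log(HSAT/\delta))$. The original argument rests on a saddle-point analysis of the density of a weighted Dirichlet sum. We replace it by an inequality between a Dirichlet tail and the wealth of Cover's universal portfolio, proved by a change of variables. This wealth is a martingale, so optimism follows directly. The rest of the proof uses neither empirical variances nor Kullback–Leibler divergences. It covers the original parameters, and it also shows that a single pseudo-transition with unit reward is enough.

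## 1 Introduction

A reinforcement learning agent has to collect rewards in an environment whose dynamics it can learn only by acting. We consider a tabular episodic Markov decision process (MDP) whose transitions depend on the step. There, every agent has worst-case regret $\Omega(\sqrt{H^3SAT})$ for large $T$ (Domingues et al., 2021).

One family of algorithms reaches this rate, up to logarithms, by adding variance-dependent bonuses to the rewards (Azar et al., 2017). Tiapkin et al. (2022a) showed that a quantile of a Dirichlet posterior can take the place of the bonus. Their algorithm, Bayes-UCBVI, is easy to state, but its analysis is long. The hard step is optimism: the posterior must put enough mass above the true mean, with no loss depending on $S$. They write the density of a weighted Dirichlet sum as a complex integral and estimate it by the saddle-point method. This gives a tail bound in terms of the minimal Kullback–Leibler divergence $\mathcal K_{\inf}$, which then needs its own deviation inequality.

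Later work sharpened the tail bound by similar analytic means (Tiapkin et al., 2022b; Belomestny et al., 2023). A recent analysis of Bayes-UCBVI under state abstraction reuses the original bound (Kandemir and Çelikok, 2026). Elementary estimates of the Dirichlet density (Riou and Honda, 2020) lose a factor exponential in the size of the support, which is too much for the prescribed quantile level.

Our contributions are the following.

- We bound a Dirichlet tail from below in terms of a martingale (Theorem 3.2). The proof uses a rescaling of coordinates and the intermediate value theorem. It replaces the density formula, the saddle-point analysis and the concentration of $\mathcal K_{\inf}$.
- We bound the quantile from above by one Chernoff bound, taken jointly over the observations and the posterior weights. Only the true variance of $V^\star$ appears, and its sum along an episode telescopes.
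- We obtain the original regret bound with explicit constants, for a range of parameters that contains the original ones (Theorem 3.1).

| Task | Tiapkin et al. (2022a) | This paper |
|---|---|---|
| Lower bound on the posterior tail | Simplex sections, Laplace and Fourier transforms, saddle point | Change of variables |
| Optimism | Deviation inequality for $\mathcal K_{\inf}$; separate case for small counts | Ville's inequality |
| Upper bound on the error | Two Bernstein bounds and a KL deviation bound | One Chernoff bound |
| Sum of variances | Variance comparisons, law of total variance, concentration, a quadratic inequality | Telescoping sum |

*Table 1: Ingredients of the two proofs.*

Beyond the Bellman equations, we use only textbook facts: Markov's inequality, the representation of Dirichlet vectors by exponential variables, and Ville's inequality. The last states that a nonnegative martingale with $W_0=1$ satisfies $\mathbb P(\exists n: W_n\ge c)\le 1/c$ for all $c>0$.

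## 2 Setting

The MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and horizon $H$. At step $h\in[H]=\{1,\dots,H\}$, the reward $r_h(s,a)\in[0,1]$ is deterministic and known. The transition law $p_h(\cdot|s,a)$ is unknown.

**Policy & value functions.** For a distribution $q$ and a function $f$, write $qf$ and $\mathrm{Var}_q[f]$ for the mean and variance of $f$ under $q$. When $q=p_h(\cdot|s,a)$ we write $p_hf(s,a)$ and $\mathrm{Var}_{p_h}[f](s,a)$. Starting from $V^\pi_{H+1}=V^\star_{H+1}=0$, the values of a deterministic policy $\pi$ and the optimal values satisfy

$$Q_h^\pi=r_h+p_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),$$

$$Q_h^\star=r_h+p_hV^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$

**Learning problem and regret.** In episode $t\in[T]$ the agent follows a policy $\pi^t$ chosen from past data. It starts at a fixed state $s_1$ and visits the pairs $(s_h^t,a_h^t)_{h\in[H]}$. Its regret is

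$$\mathfrak R^T=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big).$$

We write $\mathbb E_\pi$ for the expectation over a fresh trajectory $(s_h,a_h)_h$ of $\pi$, with everything else held fixed.

**Counts.** Let $n_h^t(s,a)$ be the number of visits to $(s,a)$ at step $h$ during episodes $1,\dots,t$. Let $n_h^t(s'|s,a)$ count those that led to $s'$. Given an integer $n_0\ge1$, a bar adds $n_0$ to a count: $\bar n=n+n_0$ and $\bar n_h^t(s,a)=n_h^t(s,a)+n_0$.

**Quantiles.** Set $\mathbb Q(\xi,\kappa)=\inf\{u:\mathbb P(\xi\le u)\ge\kappa\}$. For $\varepsilon\in(0,1)$, this definition gives

$$\mathbb P(\xi\ge u)>\varepsilon\ \Rightarrow\ \mathbb Q(\xi,1-\varepsilon)\ge u,\qquad\quad \mathbb P(\xi\le u)\ge1-\varepsilon\ \Rightarrow\ \mathbb Q(\xi,1-\varepsilon)\le u.\tag{1}$$

## 3 Algorithm

We recall Bayes-UCBVI from Tiapkin et al. (2022a). Its parameters are a number $n_0$ of pseudo-transitions, a pseudo-reward $r_0$, and tail levels $(\varepsilon_n)_{0\le n<T}$.

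Adjoin an absorbing state $s_0$ with reward $r_0$, and put $\mathcal S'=\mathcal S\cup\{s_0\}$. Thus $V_h^\star(s_0)=r_0(H-h+1)$. The true transitions never lead from $\mathcal S$ to $s_0$. The posterior $\rho_h^t(s,a)$ is the Dirichlet law with parameter $n_0$ at $s_0$ and $n_h^t(s'|s,a)$ at each $s'\in\mathcal S$. Coordinates with parameter zero receive no mass.

Starting from $\overline V^t_{H+1}=0$, the algorithm computes, for $(s,a)\in\mathcal S\times\mathcal A$,

$$\begin{aligned}\overline Q_h^t(s,a)&=r_h(s,a)+\mathbb Q_{q\sim\rho_h^t(s,a)}\big(q\overline V^t_{h+1},\,1-\varepsilon_{n_h^t(s,a)}\big),\\ \overline V_h^t(s)&=\max_a\overline Q_h^t(s,a),\qquad \overline V_h^t(s_0)=V_h^\star(s_0).\end{aligned}\tag{2}$$

The policy $\pi^{t+1}$ is greedy for $\overline Q^t$.

### 3.1 Analysis

The following theorem is proved in Appendix B. Section 3.2 outlines the argument.

**Theorem 3.1.** *Let $\delta\in(0,1)$, $n_0\ge1$ and $r_0\in[1,2]$. Suppose that*

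$$0<\varepsilon_n\le\frac{\delta}{3SAH(n+1)}\qquad\text{for }0\le n<T.\tag{3}$$

*Put $\varepsilon_{\min}=\min_{n<T}\varepsilon_n$ and $L=n_0+\log\dfrac{6S^2AHT}{\delta\,\varepsilon_{\min}}$. With probability at least $1-\delta$, Bayes-UCBVI satisfies*

$$\mathfrak R^T\le22\sqrt{H^3SAT}\,L+174\,H^3S^2AL^2.$$

**The original parameters.** Theorem 3.1 of Tiapkin et al. (2022a) takes

$$r_0=2,\qquad n_0=\lceil c_{n_0}+\log_{17/16}T\rceil,\qquad \varepsilon_n=\frac{\delta}{5(e\pi)^3SAH(2n+1)^3\,\bar n^{3/2}},$$

with an absolute constant $c_{n_0}\approx700$. These levels satisfy (3). We may assume $A\ge2$, since the regret is zero otherwise. Then $n_0$ and $\log(1/\varepsilon_{\min})$ are both $\mathcal O(\log(HSAT/\delta))$, and so is $L$. Their theorem follows for the same algorithm, with the same powers of $L$ in both terms.

**A smaller prior.** The theorem also allows $n_0=r_0=1$. This is the prior used in their tabular experiments, although the constant quantile level used there does not satisfy (3).

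### 3.2 Proof sketch

**Step 1. Dirichlet boundary crossing.** For $z\in[0,\infty)^n$ and $(w_0,\dots,w_n)\sim\mathrm{Dir}(1,\dots,1)$, define

$$K(z)=\mathbb P\Big(\sum_{i=1}^nw_iz_i\le1\Big),\qquad W(z)=\int_0^1\prod_{i=1}^n(1-\lambda+\lambda z_i)\,d\lambda.$$

The integral is the wealth of the two-asset universal portfolio of Cover (1991).

**Theorem 3.2** (proved in Appendix D). *For all $n\ge0$ and $z\in[0,\infty)^n$,*

$$K(z)\ge\frac1{(n+1)\,W(z)}.$$

Equality holds at $z=0$.

**Step 2. Optimism.** Fix $(h,s,a)$. An affine map turns the values of $V^\star_{h+1}$ at the observed next states into independent variables $Z_i\ge0$ with mean one. The posterior probability of reaching the true mean is at least $K(Z_1,\dots,Z_n)$. The martingale $W(Z_1,\dots,Z_n)$ stays below $3SAH/\delta$ with high probability. Theorem 3.2 and (3) then show that the posterior probability exceeds $\varepsilon_n$, which gives $\overline V^t\ge V^\star$.

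**Step 3. Summing the errors.** We compare a posterior sample directly with the true transition law. For a small fixed $\eta$, this gives

$$\overline Q_h^t-Q_h^\star\le\Big(1+\frac1H\Big)p_h\big[\overline V^t_{h+1}-V^\star_{h+1}\big]+2\eta\,\mathrm{Var}_{p_h}[V^\star_{h+1}]+\frac{2L/\eta+8H^2SL}{\bar n_h^t}.$$

Under any policy, the expected sum of the variances over an episode is at most $H^2$. The reciprocal counts add up to $\mathcal O(HSAL)$ over all episodes. Balancing the two contributions through $\eta$ yields the theorem.

### 3.3 Related work

**Dirichlet tails.** The function $K$ is the statistic of Gaffke (2005). Vlassis and Thomas (2026) proved his conjecture that $\mathbb P(K(Z)\le\alpha)\le\alpha$ for independent nonnegative $Z_i$ with means at most one. That theorem and a union bound over $n$ would also give optimism at the original levels, even with $n_0=1$. This would move the difficulty into the proof of the conjecture, and we do not use it.

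The closest deterministic result that we know is Theorem 2.3 of Ming et al. (2026). It states that $K\le1/\max_kA_k$, where $A_k$ is the $k$-th elementary symmetric polynomial of $z$ divided by $\binom nk$. Since $(n+1)W=\sum_{k=0}^nA_k$, Theorem 3.2 is a converse to it up to a factor $n+1$. We are not aware of an earlier statement of this converse.

**Ideas taken from earlier work.**

- Rescaling the exponential weights is the change of measure used for the *upper* tail bound in Tiapkin et al. (2022a), who build on Riou and Honda (2020) and Baudry et al. (2021).
- Shrinking $[0,1]$ toward a well-chosen point is how Blum and Kalai (1999) analyze the universal portfolio. We apply it inside an integral, with a different point for each value of the weights.
- The use of mixtures such as $W$ as test martingales is standard (Orabona and Jun, 2024; Waudby-Smith and Ramdas, 2024). Tiapkin et al. (2022a) use a discrete version to control $\mathcal K_{\inf}$.
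- Bounding a posterior mass through its expectation is a usual step in Bayesian asymptotics.
- The $(1+1/H)$ recursion comes from Azar et al. (2017). Fixing the Chernoff parameter to separate variances from counts follows Lee and Oh (2025). Bounds on variances by telescoping squared values appear there and in Zhang et al. (2021).

## 4 Conclusion

The regret bound of Bayes-UCBVI does not require sharp asymptotics of Dirichlet sums. The quantile level enters the regret only through its logarithm, so a factor $n+1$ may be lost in the tail bound. At that price the tail can be compared directly with a martingale. The argument leaves two points untouched.

**Posterior sampling.** Algorithms that draw few posterior samples need optimism with probability much larger than $1/n$. Theorem 3.2 does not provide this.

**The second-order term.** The factor $S^2$ comes from controlling each coordinate of the posterior separately. Reducing it would require a different treatment of $\overline V^t-V^\star$.

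## References

- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- D. Baudry, P. Saux, O.-A. Maillard. From optimality to robustness: Dirichlet sampling strategies in stochastic bandits. arXiv:2111.09724, 2021.
- D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
- A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- T. M. Cover. Universal portfolios. *Mathematical Finance* 1(1):1–29, 1991.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 2005.
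- M. Kandemir, M. M. Çelikok. What information buys in active inference. arXiv:2610.19046, 2026.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
- F. Orabona, K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 2024.
- C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.
- D. Tiapkin, D. Belomestny, É. Moulines, A. Naumov, S. Samsonov, Y. Tang, M. Valko, P. Ménard. From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. *ICML*, 2022a. arXiv:2205.07704.
- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. arXiv:2209.14414, 2022b.
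- N. Vlassis, P. S. Thomas. Preprint proving Gaffke's conjecture, 2026. Quoted here from Theorem 2.1 of Ming et al. (2026).
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

# Appendix

## A Notation

When a triple $(h,s,a)\in[H]\times\mathcal S\times\mathcal A$ is fixed, we omit it from the notation and write $p=p_h(\cdot|s,a)$.

Independently for each triple, draw in advance i.i.d. states $X_1,X_2,\ldots$ from $p$, and let the $i$-th visit lead to $X_i$. This does not change the law of the interaction. Put $X_i=s_0$ for $1-n_0\le i\le0$. Let $(E_i)$ be i.i.d. standard exponential variables, independent of everything else. Define a random distribution $\tilde p_n$ on $\mathcal S'$ by

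$$\tilde p_nf=\frac{\sum_{i=1-n_0}^nE_if(X_i)}{\sum_{i=1-n_0}^nE_i}.\tag{4}$$

Let $\rho_n$ be the conditional law of $\tilde p_n$ given $X_1,\dots,X_n$. Adding the weights attached to each state gives independent gamma variables, so $\rho_n$ is the Dirichlet posterior after $n$ visits. That is, $\rho_h^t(s,a)=\rho_n$ for $n=n_h^t(s,a)$. The algorithm uses only $0\le t<T$, and hence only $0\le n<T$.

## B Bayes-UCBVI Proofs

Throughout this appendix we assume the hypotheses of Theorem 3.1, and set

$$\eta=\min\Big\{\frac1{4H},\ 2L\sqrt{\frac{SA}{HT}}\Big\},\qquad\beta=\frac{2L}\eta+8H^2SL.$$

### B.1 Concentration events

For each triple $(h,s,a)$ and each $n$, let $\mathcal C_n$ be the deterministic set of distributions $q$ on $\mathcal S'$ such that

$$qV^\star_{h+1}\le pV^\star_{h+1}+2\eta\,\mathrm{Var}_p[V^\star_{h+1}]+\frac{2L}{\eta\bar n},\tag{5}$$

$$q(s')\le\Big(1+\frac1H\Big)p(s')+\frac{4HL}{\bar n}\quad\text{for all }s'\in\mathcal S.\tag{6}$$

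We use three events:

$$\begin{aligned}\mathcal E^{\rm opt}&=\big\{\forall(h,s,a),\ \forall n<T:\ \rho_n\{q:qV^\star_{h+1}\ge pV^\star_{h+1}\}>\varepsilon_n\big\},\\ \mathcal E^{\rm conc}&=\big\{\forall(h,s,a),\ \forall n<T:\ \rho_n(\mathcal C_n)\ge1-\varepsilon_n\big\},\\ \mathcal E^{\rm cnt}&=\Big\{\sum_{t=1}^T\mathbb E_{\pi^t}\sum_{h=1}^H\frac1{\bar n_h^{t-1}(s_h,a_h)}\le4HSAL\Big\}.\end{aligned}$$

**Lemma B.1.** *Each of these events has probability at least $1-\delta/3$.*

*Proof.* **Event $\mathcal E^{\rm opt}$.** Fix a triple. Put $f=V^\star_{h+1}$ and $b=f(s_0)=r_0(H-h)$. Since $r_0\ge1$, we have $f\le b$.

If $pf=b$, then almost surely $f(X_i)=b$ for all $i$, and the posterior probability in question is one. Otherwise set

$$Z_i=\frac{b-f(X_i)}{b-pf},\qquad W_n=W(Z_1,\dots,Z_n).$$

The variables $Z_1,Z_2,\ldots$ are independent and nonnegative, with mean one. Hence $\prod_{i=1}^n(1-\lambda+\lambda Z_i)$ is a nonnegative martingale started at one for each $\lambda\in[0,1]$, and so is its integral $W_n$. By Ville's inequality, outside an event of probability at most $\delta/(3SAH)$, we have $W_n<3SAH/\delta$ for all $n$.

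Since $Z_i=0$ for $i\le0$, the inequality $\tilde p_nf\ge pf$ is equivalent to $\sum_{i=1}^nE_iZ_i\le\sum_{i=1-n_0}^nE_i$. In particular, it holds whenever $\sum_{i=1}^nE_iZ_i\le\sum_{i=0}^nE_i$. Outside the exceptional event, Theorem 3.2 and (3) therefore give

$$\rho_n\{q:qf\ge pf\}\ge K(Z_1,\dots,Z_n)\ge\frac1{(n+1)W_n}>\frac{\delta}{3SAH(n+1)}\ge\varepsilon_n.$$

Take a union bound over the $SAH$ triples.

**Event $\mathcal E^{\rm conc}$.** Fix a triple and $n<T$. For (5), apply Lemma C.1 with $f=V^\star_{h+1}$, $b=2H$ and $\theta=\eta$. For (6), apply it to the indicator of $s'$, whose variance is at most $p(s')$, with $b=1$ and $\theta=1/(2H)$. By the definition of $L$,

$$\mathbb E\big[1-\rho_n(\mathcal C_n)\big]=\mathbb P(\tilde p_n\notin\mathcal C_n)\le(S+1)2^{n_0}e^{-L}\le\frac{\delta\,\varepsilon_n}{3SAHT}.$$

By Markov's inequality, $1-\rho_n(\mathcal C_n)$ exceeds $\varepsilon_n$ with probability at most $\delta/(3SAHT)$. Take a union bound over the triples and over $n$.

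**Event $\mathcal E^{\rm cnt}$.** Define

$$\xi_t=\frac1H\sum_{h=1}^H\frac1{\bar n_h^{t-1}(s_h^t,a_h^t)}\in[0,1].$$

Let $\mu_t$ be its conditional mean given the history up to and including the choice of $\pi^t$. The event says that $\sum_t\mu_t\le4SAL$.

The $k$-th visit to a triple contributes at most $1/(Hk)$ to $\sum_t\xi_t$. Thus $\sum_t\xi_t\le SA(1+\log T)\le SAL$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-\xi_t}$ is at most $e^{-\mu_t/2}$. Iterating gives $\mathbb E\exp\big(\sum_t(\mu_t/2-\xi_t)\big)\le1$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum_t\mu_t\le2\sum_t\xi_t+2\log(3/\delta)\le4SAL.\qquad\blacksquare$$

### B.2 Optimism

**Proposition B.2.** *On $\mathcal E^{\rm opt}$, for all $0\le t<T$ and $h\in[H+1]$,*

$$V_h^\star\le\overline V_h^t\le r_0(H-h+1)\quad\text{on }\mathcal S'.$$

*Proof.* Both inequalities hold by definition at $s_0$ and for $h=H+1$. Assume them at step $h+1$. Fix $(s,a)$ and put $n=n_h^t(s,a)$.

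Since $\overline V^t_{h+1}\ge V^\star_{h+1}$, the inequality $q\overline V^t_{h+1}\ge pV^\star_{h+1}$ has $\rho_n$-probability greater than $\varepsilon_n$. By (1) and (2), $\overline Q_h^t(s,a)\ge Q_h^\star(s,a)$. Also, $\overline Q_h^t(s,a)\le1+r_0(H-h)\le r_0(H-h+1)$. Maximizing over $a$ completes the induction. $\blacksquare$

**Lemma B.3.** *On $\mathcal E^{\rm opt}\cap\mathcal E^{\rm conc}$, for all $0\le t<T$ and $h\in[H]$, we have on $\mathcal S\times\mathcal A$*

$$\overline Q_h^t-Q_h^\star\le\Big(1+\frac1H\Big)p_h\big[\overline V^t_{h+1}-V^\star_{h+1}\big]+2\eta\,\mathrm{Var}_{p_h}[V^\star_{h+1}]+\frac\beta{\bar n_h^t}.$$

*Proof.* Fix $(s,a)$, and put $n=n_h^t(s,a)$ and $\Delta=\overline V^t_{h+1}-V^\star_{h+1}$. We have $\Delta(s_0)=0$, and $0\le\Delta\le2H$ by Proposition B.2. For $q\in\mathcal C_n$, multiply (6) by $\Delta(s')$ and sum over $s'\in\mathcal S$. Adding (5) gives

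$$q\overline V^t_{h+1}\le pV^\star_{h+1}+\Big(1+\frac1H\Big)p\Delta+2\eta\,\mathrm{Var}_p[V^\star_{h+1}]+\frac\beta{\bar n}.$$

This step is deterministic, so the dependence of $\Delta$ on the data plays no role. Since $\rho_n(\mathcal C_n)\ge1-\varepsilon_n$, (1) shows that the right-hand side also bounds the quantile in (2). $\blacksquare$

### B.3 Proof of Theorem 3.1

By Lemma B.1, the three events hold together with probability at least $1-\delta$. We work on their intersection.

Fix $t\in[T]$, and put $\pi=\pi^t$ and $D_h=\overline V_h^{t-1}-V_h^\pi$ on $\mathcal S$. For $a=\pi_h(s)$, the greedy choice and the Bellman equations give

$$D_h(s)=\big(\overline Q_h^{t-1}-Q_h^\star\big)(s,a)+p_h\big[V^\star_{h+1}-V^\pi_{h+1}\big](s,a).$$

The last term is nonnegative, so we may enlarge it by the factor $1+1/H$. Lemma B.3 then yields

$$D_h(s)\le\Big(1+\frac1H\Big)p_hD_{h+1}(s,a)+2\eta\,\mathrm{Var}_{p_h}[V^\star_{h+1}](s,a)+\frac\beta{\bar n_h^{t-1}(s,a)}.$$

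Unroll this recursion, using $D_{H+1}=0$ and $(1+1/H)^H\le e$. By Proposition B.2 and Lemma E.1,

$$V_1^\star(s_1)-V_1^\pi(s_1)\le D_1(s_1)\le2e\eta H^2+e\beta\,\mathbb E_\pi\sum_{h=1}^H\frac1{\bar n_h^{t-1}(s_h,a_h)}.$$

Summing over $t$ and using $\mathcal E^{\rm cnt}$, we get

$$\mathfrak R^T\le2e\eta H^2T+\frac{8eHSAL^2}\eta+32eH^3S^2AL^2.$$

Finally, $\eta\le2L\sqrt{SA/(HT)}$ and $1/\eta\le4H+\sqrt{HT/(SA)}\,/(2L)$. Therefore

$$\mathfrak R^T\le8e\sqrt{H^3SAT}\,L+32eH^2SAL^2+32eH^3S^2AL^2.$$

The theorem follows from $8e<22$ and $64e<174$. $\blacksquare$

## C Deviation Inequality

In the next lemma, the probability is taken over both the states $X_i$ and the weights $E_i$ in (4).

**Lemma C.1.** *Fix $n\ge0$, $L>0$, a function $f:\mathcal S'\to[0,b]$ and $0<\theta\le1/(2b)$. Then*

$$\mathbb P\Big(\tilde p_nf>pf+2\theta\,\mathrm{Var}_p[f]+\frac{2L}{\theta\bar n}\Big)\le2^{n_0}e^{-L}.$$

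*Proof.* Put

$$Y_i=\theta\big(f(X_i)-pf\big)\in[-\tfrac12,\tfrac12],\qquad v=2\theta^2\,\mathrm{Var}_p[f],\qquad x=v+\frac{2L}{\bar n}.$$

By (4), the event is $\{\sum_iE_i(Y_i-x)>0\}$. It is empty if $x\ge1/2$, so assume $x<1/2$. By Markov's inequality and independence, its probability is at most

$$\prod_{i=1-n_0}^n\mathbb E\,e^{E_i(Y_i-x)}=\prod_{i=1-n_0}^n\mathbb E\frac1{1+x-Y_i}=(1+x)^{-\bar n}\prod_{i=1-n_0}^n\mathbb E\frac1{1-Y_i/(1+x)}.$$

In the last product, each of the $n_0$ factors with $i\le0$ is at most $2$. For $i\ge1$, use $\mathbb EY_i=0$ and the inequality $1/(1-y)\le1+y+2y^2$, valid for $y\le1/2$. These factors are thus at most $1+2\mathbb EY_i^2=1+v$. Since $1+x\le2$, the probability is at most

$$2^{n_0}\Big(\frac{1+v}{1+x}\Big)^{\bar n}\le2^{n_0}\exp\Big(-\frac{\bar n(x-v)}{1+x}\Big)\le2^{n_0}e^{-L}.\qquad\blacksquare$$

## D Dirichlet Boundary Crossing

### D.1 Proof of Theorem 3.2

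For $n=0$ both sides equal one, so let $n\ge1$. The function $K$ is nonincreasing in each coordinate, and $W$ is positive and continuous. It therefore suffices to treat the case where all $z_i>0$.

**An integral formula.** For $x\in\mathbb R_+^n$, put

$$|x|=\sum_ix_i,\qquad N(x)=\max\Big\{\sum_ix_i,\ \sum_iz_ix_i\Big\}.$$

Write $w_i=E_i/(E_0+\dots+E_n)$ and integrate out $E_0$:

$$K(z)=\mathbb P\Big(E_0\ge\sum_{i=1}^n(z_i-1)E_i\Big)=\int_{\mathbb R_+^n}e^{-\max\{0,\,\sum_i(z_i-1)x_i\}}\,e^{-|x|}\,dx=\int_{\mathbb R_+^n}e^{-N(x)}\,dx.$$

For $\lambda\in[0,1]$, let $m_i(\lambda)=1-\lambda+\lambda z_i>0$, and let $x^\lambda$ be the vector with coordinates $x_i/m_i(\lambda)$. Rescaling each coordinate gives $K(z)\prod_im_i(\lambda)=\int_{\mathbb R_+^n}e^{-N(x^\lambda)}dx$. Integrating over $\lambda$, we obtain

$$K(z)\,W(z)=\int_{\mathbb R_+^n}\int_0^1e^{-N(x^\lambda)}\,d\lambda\,dx.\tag{7}$$

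**A good value of $\lambda$ for each $x$.** Fix $x$. We claim that $N(x^{\lambda^\star})=|x|$ for some $\lambda^\star\in[0,1]$. Indeed, $N(x^\lambda)$ is the larger of the two continuous functions

$$g_0(\lambda)=\sum_i\frac{x_i}{m_i(\lambda)},\qquad g_1(\lambda)=\sum_i\frac{z_ix_i}{m_i(\lambda)},$$

and they satisfy $(1-\lambda)g_0(\lambda)+\lambda g_1(\lambda)=|x|$. If $g_0(0)\ge g_1(0)$, take $\lambda^\star=0$. If $g_1(1)\ge g_0(1)$, take $\lambda^\star=1$. Otherwise $g_0-g_1$ changes sign, and at a zero $\lambda^\star$ both functions equal $|x|$.

**Shrinking toward $\lambda^\star$.** Let $\lambda=u\lambda^\star+(1-u)j$, with $u\in(0,1]$ and $j\in\{0,1\}$. Each $m_i$ is affine and positive, so $m_i(\lambda)\ge u\,m_i(\lambda^\star)$. Hence

$$N(x^\lambda)\le N(x^{\lambda^\star})/u=|x|/u.$$

Use this substitution with $j=0$ on $[0,\lambda^\star]$ and with $j=1$ on $[\lambda^\star,1]$. The two Jacobians are $\lambda^\star$ and $1-\lambda^\star$, and they add up to one. Thus

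$$\int_0^1e^{-N(x^\lambda)}\,d\lambda\ge\int_0^1e^{-|x|/u}\,du.$$

The right-hand side does not involve $\lambda^\star$. Inserting it in (7) gives

$$K(z)\,W(z)\ge\int_0^1\int_{\mathbb R_+^n}e^{-|x|/u}\,dx\,du=\int_0^1u^n\,du=\frac1{n+1}.\qquad\blacksquare$$

**Remark D.1** (not needed for Theorem 3.1). Theorem 3.2 also implies the anti-concentration bound of Tiapkin et al. (2022a).

Let $w\sim\mathrm{Dir}(\alpha_0,\dots,\alpha_m)$, with integer parameters, $\alpha_0\ge1$ and total $\bar\alpha\ge2$. Let $f\le f(0)=b$ and $\mu<b$. List each number $(b-f(j))/(b-\mu)$ with multiplicity $\alpha_j$, and delete one zero. The resulting vector $z$ has length $\bar\alpha-1$, and $\mathbb P(wf\ge\mu)=K(z)$. Put

$$M(\lambda)=\prod_i(1-\lambda+\lambda z_i),\qquad G=\max_{\lambda\in[0,1]}(1-\lambda)M(\lambda).$$

Their definition of $\mathcal K_{\inf}$ says exactly that $G=\exp\big(\bar\alpha\,\mathcal K_{\inf}(\alpha/\bar\alpha,\mu,f)\big)$.

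Let $\tau=1-1/\bar\alpha$. For $\lambda\le\tau$, use $M(\lambda)\le G/(1-\lambda)$. For $\lambda\ge\tau$, we have $m_i(\tau)\ge\tau m_i(\lambda)$, so $M(\lambda)\le\tau^{1-\bar\alpha}M(\tau)\le e\bar\alpha G$. Integrating gives $W(z)\le(e+\log\bar\alpha)G$, and therefore

$$\mathbb P(wf\ge\mu)\ge\frac{\exp\big(-\bar\alpha\,\mathcal K_{\inf}(\alpha/\bar\alpha,\mu,f)\big)}{\bar\alpha\,(e+\log\bar\alpha)}.$$

The denominator is at most their $\bar\alpha^{3/2}$ as soon as $\bar\alpha\ge42$, which their hypotheses imply.

## E Technical Lemma

**Lemma E.1.** *For every policy $\pi$,*

$$\mathbb E_\pi\sum_{h=1}^H\mathrm{Var}_{p_h}[V^\star_{h+1}](s_h,a_h)\le H^2.$$

*Proof.* On $\mathcal S$, put $U_h=H-V_h^\star\in[0,H]$. Rewards are nonnegative, so $p_hV^\star_{h+1}(s,a)\le Q_h^\star(s,a)\le V_h^\star(s)$ for every action $a$. Thus $p_hU_{h+1}(s,a)\ge U_h(s)\ge0$, and

$$\mathrm{Var}_{p_h}[V^\star_{h+1}](s,a)=p_h[U_{h+1}^2](s,a)-\big(p_hU_{h+1}(s,a)\big)^2\le p_h[U_{h+1}^2](s,a)-U_h(s)^2.$$

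Take expectations along the trajectory and sum over $h$. The right-hand sides telescope to $\mathbb E_\pi\big[U_{H+1}(s_{H+1})^2\big]-U_1(s_1)^2\le H^2$. $\blacksquare$
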